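# EXACT PERTURBATION ORDERS FOR A CLASS OF BILEVEL PROBLEMS WITH VARIABLE MATRICES IN A NONSMOOTH LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the solution of a finite-dimensional, strongly monotone variational inequality with terms $\alpha_k\|G_kv\|+\beta_k\|G_kv\|^{1+\gamma}$ responds to perturbations of the matrices $G_k$. For $0<\gamma<1$ and $\beta_k>0$, Christof proved continuous differentiability in the load and the weights and left the dependence on the matrices open. We show that, under a perturbation $G+tH$ at any point and in any direction, the solution either has a one-sided derivative or moves with the exact order $t^\kappa$, where $\kappa=1/(1+\gamma(1-2^{-d}))$. The integer $d\geq1$ is given by a finite recursion of polyhedral cones. The same holds for $\gamma=1$ and $\beta_k\geq0$, and no constraint qualification is needed. Every $d$ occurs in isotropic total variation denoising, for a suitable grid and image, when a single matrix entry is changed. For $\gamma<1$, positive weights, and a nonzero solution, differentiability is equivalent to linear independence of the active rows. Finally, for an open set of images, the best Hölder exponent on any neighborhood of the discrete gradient is $1/2$.

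**Key words.** bilevel optimization, variational inequality of the second kind, analysis operator learning, total variation, Hölder stability, degree of singularity

**AMS subject classifications.** 49J40, 49J52, 49K40, 68U10, 90C31

## 1. Introduction and problem statement.

This paper is concerned with operator learning problems of the form

$$
\text{(P)}\qquad \min F(y,G)\quad\text{s.t.}\quad G=(G_1,\dots,G_m)\in\mathcal G_{ad}\subset(\mathbb R^{l\times n})^m,\quad y\in\mathbb R^n\text{ solves (V)},
$$

where $F$ is a smooth objective and (V) is the variational inequality

$$
\text{(V)}\qquad \langle A(y)-u,v-y\rangle+\sum_{k=1}^m\phi_k(G_kv)-\sum_{k=1}^m\phi_k(G_ky)\geq0\qquad\forall v\in\mathbb R^n.
$$

The following hypotheses are in force throughout.

**Assumption 1.1** (data and notation).

1. $l,m,n\in\mathbb N$ and $u\in\mathbb R^n$ are fixed;
2. $\phi_k(x)=\alpha_k\|x\|+\beta_k\|x\|^{1+\gamma}$, where $\alpha\in[0,\infty)^m$ and all norms are Euclidean;
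3. either $\gamma\in(0,1)$ and $\beta\in(0,\infty)^m$, or $\gamma=1$ and $\beta\in[0,\infty)^m$;
4. $A:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and strongly monotone with constant $c_A>0$.

For $\gamma<1$, this is the lower-level problem of Christof [6], with his factors $\omega_k$ absorbed into the weights and $u$ written for his load $Bu$. The choice $\gamma=1$, $\beta=0$ gives plain sums of norms.

Christof discovered that, for $\gamma<1$, the solution is a $C^1$-function of $(u,\alpha,\beta)$ in spite of the kinks of the $\phi_k$ [6, Theorem 3.3]. In [6, Remark 3.4, item 8], he left open whether a similar effect is present for the map $S:G\mapsto y$. This is the map that matters when a sparsifying operator is learned from data [5, 9, 11].

We answer this question by finding the leading-order behavior of $S$ in every instance. Put

$$
\kappa_d:=\frac1{1+\gamma(1-2^{-d})},\qquad d=0,1,2,\dots.\tag{1.1}
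$$

Our main result, Theorem 3.7, assigns to every $G$ and every direction $H$ an explicit integer $0\leq d\leq\min(m,n-1)$ such that

$$
S(G+tH)=S(G)+t^{\kappa_d}\delta+o(t^{\kappa_d})\quad\text{as }t\searrow0,\qquad\text{with }\delta\neq0\text{ if }d\geq1.
$$

For $\gamma=1/2$, these exponents are $1,\frac45,\frac8{11},\frac{16}{23},\dots$. For plain sums of norms, they are $1,\frac23,\frac47,\frac8{15},\dots$. All of them are attained. Thus $S$ can fail to be directionally differentiable. Part of the regularization effect survives, however: the power term raises the best pointwise Hölder exponent valid in all dimensions from $1/2$ to exactly $1/(1+\gamma)$. For estimates between two variable matrices, it gives no improvement over $1/2$ in general.

Earlier differentiability results for matrices inside a nonsmooth term rely on nondegeneracy. Ghosh et al. [9] treat the $\ell_1$-model where the sign pattern is locally constant. Solla and Royset [14, Theorem 3.3] treat polyhedral outer functions under relative interior and regularity conditions. The results of [1, 13] concern the matrix in the smooth fidelity term, and those of [7] concern the weights. For degenerate problems, general perturbation theory gives Hölder estimates of order $1/2$ under quadratic growth, and expansions under further hypotheses [2, Chapter 4]. A Hölder estimate for ball-constrained least squares was recently obtained in [17]. Robinson [12] showed that nonunique multipliers can destroy Lipschitz continuity, and a semidefinite program whose solution moves like $t^{2/3}$ appears in [2, Example 4.54].

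The numbers $2^{-d}$ come from the theory of error bounds; see Wang and Pang [16], Sturm [15], and the recent paper [19]. Our recursion is a variant of facial reduction [3], and our upper estimate for the multipliers follows the repeated square-root argument of that theory. To our knowledge, the exact order of $S$ for every instance and direction, and its dependence on $\gamma$, have not been determined before.

Section 2 introduces two model problems. Section 3 proves the expansion and identifies the directional derivative when it exists and $\gamma<1$. Section 4 studies when gradients are available and when the local exponent drops to $1/2$. Section 5 contains the examples that establish sharpness.

## 2. Two model problems.

### 2.1. Total variation denoising.

Identify $\mathbb R^n$ with the images on the grid $\{1,\dots,N_1\}\times\{1,\dots,N_2\}$. Let $A=\mathrm{Id}$, let $k=(i,j)$ run through the pixels, and set $\alpha_k=1$ and

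$$
G_{ij}v:=(v_{i+1,j}-v_{ij},\ v_{i,j+1}-v_{ij}),\tag{2.1}
$$

where differences that leave the grid are replaced with zero. For $\beta=0$, (V) is the usual isotropic total variation model with noisy image $u$; see [4]. For $\gamma<1$, it is the regularization of this model in the sense of [6, Remark 3.4]. The operator (2.1) is a natural starting point for solving (P).

For $1\leq i<N_1$ and $N_2\geq2$, define the *circulation* $\mu^i$ by

$$
\mu^i_{i,1}=(1,-1),\qquad\mu^i_{i+1,1}=(0,1),\qquad\mu^i_{i,2}=(-1,0),\tag{2.2}
$$

with all other components zero. The sum $\langle\mu^i,Gv\rangle$ telescopes, so $G^*\mu^i=0$.

### 2.2. Casson fluids.

In the discretized Casson model of [6, section 2.1], $\gamma=1/2$, all weights are positive, and $G_kv$ is the gradient on the $k$th cell of a piecewise linear function with zero boundary values. In one dimension, every proper subfamily of the rows $G_k$ is linearly independent. In two dimensions, the rows belonging to two adjacent triangles are dependent, since the derivatives along the common edge agree.

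Theorem 4.1 therefore shows that, at a nonzero flow, $S$ is $C^1$ in one dimension. In two dimensions, it is not differentiable once the rigid zone contains two adjacent triangles.

## 3. Sensitivity of the inner problem in (P) with respect to the matrices.

We write $c$ and $C$ for positive constants that do not depend on the small parameter under consideration. The first estimate is standard.

**Proposition 3.1** (solvability and continuity). *For every $G$, (V) has a unique solution $S(G)$, and $\|S(G)\|\leq\|u-A(0)\|/c_A$. On bounded sets of matrices,*

$$
\|S(G)-S(\tilde G)\|\leq C\|G-\tilde G\|^{1/2}.
$$

*Proof.* Unique solvability is classical for a continuous, strongly monotone operator and a finite convex term; cf. [6, Proposition 3.1]. The bound follows by taking $v=0$. Testing the inequalities for $y=S(G)$ and $\tilde y=S(\tilde G)$ with each other's solution gives

$$
c_A\|y-\tilde y\|^2\leq\sum_k\Big(\phi_k(G_k\tilde y)-\phi_k(\tilde G_k\tilde y)+\phi_k(\tilde G_ky)-\phi_k(G_ky)\Big)\leq C\|G-\tilde G\|.\qquad∎
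$$

From now on, fix $G$ and $y:=S(G)$, and define

$$
I:=\{k\mid G_ky=0\},\qquad X:=(\mathbb R^l)^I,\qquad D:=\{\lambda\in X\mid\|\lambda_k\|\leq\alpha_k\ \ \forall k\in I\}.
$$

For a tuple of matrices $E$, let $E_I:\mathbb R^n\to X$ be the map $v\mapsto(E_kv)_{k\in I}$. Put $W:=\ker G_I$, so that $y\in W$. The smooth terms of (V) are collected in

$$
R(v,E):=A(v)-u+\sum_{k\notin I}(G_k+E_k)^*\nabla\phi_k\big((G_k+E_k)v\big).
$$

Near $(y,0)$, this map is $C^1$ and strongly monotone in $v$ with constant $c_A$. In particular, $M:=\partial_vR(y,0)$ satisfies $\langle Mv,v\rangle\geq c_A\|v\|^2$.

Let $\Phi(r):=\sum_{k\in I}\beta_k\|r_k\|^{1+\gamma}$. For small $E$, set

$$
z_E:=S(G+E)-y,\qquad r_E:=G_Iz_E+E_Iy+E_Iz_E,\qquad\eta_E:=\nabla\Phi(r_E).
$$

By the sum and chain rules of convex analysis, there is a $\lambda_E\in D$ with

$$
R(y+z_E,E)+(G_I+E_I)^*(\lambda_E+\eta_E)=0,\tag{3.1}
$$

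$$
\langle\lambda-\lambda_E,r_E\rangle\leq0\qquad\forall\lambda\in D.\tag{3.2}
$$

We fix one such $\lambda_E$ for each $E$. The sets of approximate and exact multipliers of the unperturbed problem are

$$
Q_\varepsilon:=\{\lambda\in D\mid\|R(y,0)+G_I^*\lambda\|\leq\varepsilon\},\qquad Q:=Q_0.
$$

They are nonempty, convex, and compact. Differences of elements of $Q$ lie in $\ker G_I^*$.

**Lemma 3.2** (limits of multipliers). *Suppose that $E^i\to0$ and $\lambda_{E^i}\to\lambda$. Then $\lambda\in Q$ and, for each $q\in D$,*

$$
\langle q-\lambda,r_{E^i}\rangle\leq0\qquad\text{for all large }i.\tag{3.3}
$$

*If, in addition, $E^i=t_iH$ with $0\neq t_i\to0$ and $z_{E^i}/t_i\to\delta$, then*

$$
\langle R'(y,0)(\delta,H),w\rangle+\langle\lambda,H_Iw\rangle=0\qquad\forall w\in W.\tag{3.4}
$$

*Proof.* Since $z_{E^i}$ and $\eta_{E^i}$ tend to zero, (3.1) gives $\lambda\in Q$.

Consider the point $\lambda_{E^i}+\frac12(q-\lambda)$. If $q_k=\lambda_k$, its $k$th component is that of $\lambda_{E^i}$. Otherwise, this component converges to $(q_k+\lambda_k)/2$, which is an interior point of the $k$th ball. The point thus lies in $D$ for large $i$, and (3.2) yields (3.3).

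For (3.4), test (3.1) with $w$, use $G_Iw=0$ and $\langle R(y,0),w\rangle=0$, divide by $t_i$, and pass to the limit. ∎

The next lemma bounds the displacement from both sides in terms of multipliers.

**Lemma 3.3** (basic estimates). *Put $\rho_E:=\|z_E\|+\|E\|$. For all sufficiently small $E$,*

$$
\lambda_E\in Q_{C\rho_E^\gamma},\tag{3.5}
$$

$$
c\rho_E^{1+\gamma}\leq\langle\lambda_E-q,E_Iy\rangle+C\|E\|\rho_E^\gamma\qquad\forall q\in Q,\tag{3.6}
$$

$$
\langle\lambda-\lambda_E,E_Iy\rangle\leq(\varepsilon+C\rho_E^\gamma)\|z_E\|\qquad\forall\varepsilon\geq0,\ \lambda\in Q_\varepsilon.\tag{3.7}
$$

*Proof.* We drop the index on $z,r,\eta,\rho$ and assume $\rho\leq1$. Then $\|r\|\leq C\rho$ and $\|\eta\|\leq C\rho^\gamma$. By (3.1), uniformly in $q\in Q$,

$$
R(y+z,0)-R(y,0)+G_I^*(\lambda_E-q+\eta)=O(\|E\|).\tag{3.8}
$$

This gives (3.5). Inserting the definition of $r$ into (3.2) yields

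$$
\langle\lambda-\lambda_E,E_Iy\rangle\leq\big(\|G_I^*(\lambda-\lambda_E)\|+C\|E\|\big)\|z\|,
$$

and (3.7) follows from (3.5).

Now test (3.8) with $z$ and substitute $G_Iz=r-E_Iy-E_Iz$. Since $\langle\lambda_E-q,r\rangle\geq0$ and $\langle\eta,r\rangle\geq\Phi(r)$, we obtain

$$
c_A\|z\|^2+\Phi(r)\leq\langle\lambda_E-q,E_Iy\rangle+C\|E\|\rho^\gamma.\tag{3.9}
$$

For $\gamma=1$, this implies (3.6), because $\rho^2\leq2\|z\|^2+2\|E\|\rho$.

For $\gamma<1$, let $w$ be the orthogonal projection of $z$ onto $W$. Then $\|z-w\|\leq C\|G_Iz\|\leq C(\|r\|+\|E\|)$. Testing (3.8) with $w$ shows that

$$
c_A\|z\|^2\leq\langle R(y+z,0)-R(y,0),w+(z-w)\rangle\leq C\|z\|\big(\|E\|+\|z-w\|\big).
$$

Hence $\rho\leq C(\|r\|+\|E\|)$. As all $\beta_k$ are positive, $\rho^{1+\gamma}\leq C\Phi(r)+C\|E\|\rho^\gamma$. Together with (3.9), this proves (3.6). ∎

It remains to understand how fast the support function

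$$
\sigma_\varepsilon(b):=\max_{\lambda\in Q_\varepsilon}\langle\lambda,b\rangle,\qquad b\in X,
$$

grows with $\varepsilon$. We denote by $Q(b)$ the set of maximizers for $\varepsilon=0$.

**Definition 3.4** (degree). Given $q\in Q$, let $J:=\{k\in I\mid\|q_k\|=\alpha_k>0\}$ and $J_{-1}:=\emptyset$. For $j=0,1,\dots$, define

$$
\begin{aligned}
K_j&:=\{x\in\ker G_I^*\mid\langle q_k,x_k\rangle\leq0\text{ if }k\in J,\ \ x_k=0\text{ if }k\in J_{j-1}\text{ or }\alpha_k=0\},\\
J_j&:=\{k\in J\mid\langle q_k,x_k\rangle=0\text{ for all }x\in K_j\}.
\end{aligned}
$$

The *degree* of $b\in X$ is

$$
d(b):=\min\{j\geq0\mid\langle b,x\rangle\leq0\text{ for all }x\in K_j\},
$$

where the cones are formed with some $q\in Q(b)$.

By induction, the sets $J_j$ increase and the polyhedral cones $K_j$ decrease. By summing suitable elements of $K_j$, we can choose

$$
p^j\in K_j\qquad\text{with}\qquad\langle q_k,p^j_k\rangle<0\quad\forall k\in J\setminus J_j.\tag{3.10}
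$$

The next two lemmas show, in particular, that $d(b)$ is finite and independent of $q$.

**Lemma 3.5** (size of the degree). *We have $d(b)\leq\min(|I|,\operatorname{rank}G_I)$. If $l=1$, or if $Q$ meets the interior of $D$, then $d(b)=0$.*

*Proof.* Suppose that $K_{j+1}=K_j$, and let $x\in K_j$ and $s>0$. The vector $x+sp^j$ vanishes on $J_j$ and points strictly into the balls with indices in $J\setminus J_j$. Thus $q+\tau(x+sp^j)\in Q$ for small $\tau>0$, and $\langle b,x+sp^j\rangle\leq0$. Letting $s\searrow0$ gives $d(b)\leq j$.

If $l=1$, then $\langle q_k,x_k\rangle=0$ forces $x_k=0$ for $k\in J$, so $K_1=K_0$. If $q'\in Q\cap\operatorname{int}D$, then the vector $q'-q\in K_0$ shows that $J_0=\emptyset$, and again $K_1=K_0$.

In general, $J_j=J_{j-1}$ implies $K_{j+1}=K_j$. For every $j<d(b)$, there is therefore an index $k_j\in J_j\setminus J_{j-1}$. This proves $d(b)\leq|I|$.

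The functional $x\mapsto-\langle q_{k_j},x_{k_j}\rangle$ is nonpositive on $K_j$. By Farkas' lemma, there are $w^j\in\mathbb R^n$ and numbers $\nu_k\geq0$, with $\nu_{k_j}\geq1$ and $\nu_k=0$ outside $J$, such that

$$
G_kw^j=\nu_kq_k\qquad\text{for all }k\in I\setminus J_{j-1}\text{ with }\alpha_k>0.
$$

From $0=\langle G_Iw^j,p^j\rangle=\sum_k\nu_k\langle q_k,p_k^j\rangle$ and (3.10), we get $\nu_k=0$ on $J\setminus J_j$. Hence $G_{k_j}w^j\neq0$, whereas $G_{k_i}w^j=0$ for $i>j$. The $d(b)$ vectors $G_Iw^j$ are thus linearly independent. ∎

**Lemma 3.6** (exact growth of the multiplier sets). *Let $d=d(b)$. For all small $\varepsilon\geq0$,*

$$
\sigma_\varepsilon(b)-\sigma_0(b)\leq C\varepsilon^{2^{-d}},\tag{3.11}
$$

$$
\sigma_\varepsilon(b)-\sigma_0(b)\geq c\,\varepsilon^{2^{-d}}\qquad\text{if }d\geq1.\tag{3.12}
$$

*In particular, $d(b)$ does not depend on the choice of $q\in Q(b)$. Moreover, with $\bar d:=\max_{b\in X}d(b)$,*

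$$
\operatorname{dist}(\lambda,Q)\leq C\varepsilon^{2^{-\bar d}}\qquad\forall\lambda\in Q_\varepsilon.\tag{3.13}
$$

*Proof. Step 1 (upper bound).* Form the cones with any $q\in Q$. Let $\varepsilon\leq1$, $\lambda\in Q_\varepsilon$, and $x:=\lambda-q$. For $k\in J$, the constraint $\|\lambda_k\|\leq\alpha_k$ is equivalent to

$$
\|x_k\|^2\leq-2\langle q_k,x_k\rangle.\tag{3.14}
$$

Hoffman's lemma [10] states that the distance to the solution set of a consistent finite linear system is at most a constant times the violation of the system. Consequently,

$$
\operatorname{dist}(x,K_j)\leq C\Big(\varepsilon+\sum_{k\in J_{j-1}}\|x_k\|\Big).
$$

For $k\in J_j$, (3.14) gives $\|x_k\|^2\leq2\alpha_k\operatorname{dist}(x,K_j)$. Induction yields

$$
\operatorname{dist}(\lambda-q,K_j)\leq C\varepsilon^{2^{-j}},\qquad0\leq j\leq m.\tag{3.15}
$$

If $q\in Q(b)$, then $\langle b,x\rangle\leq\|b\|\operatorname{dist}(x,K_d)$, and (3.11) follows.

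*Step 2 (lower bound).* Let $q\in Q(b)$ and $d\geq1$. The cone $K_{d-1}$ contains a vector having positive scalar product with $b$. Adding a large multiple of it to $p^{d-1}$ preserves (3.10), so we may assume that $\langle b,p^{d-1}\rangle>0$.

Put $P:=\sum_{j<d}\|p^j\|$. Choose $a>0$ so that all scalar products in (3.10) with $j<d$ are at most $-a$, and let $L:=P^2/(2a)$. For $0<s\leq1/L$, define

$$
s_{d-1}:=s,\qquad s_{j-1}:=Ls_j^2\quad(j=d-1,\dots,1),\qquad x:=\sum_{j=0}^{d-1}s_jp^j\in K_0.
$$

Then $s_0\leq\dots\leq s_{d-1}$, and $s_0^2$ is a constant multiple of $s^{2^d}$. We check the ball constraints for $q+x$.

- If $k\in J_j\setminus J_{j-1}$ with $1\leq j<d$, then $p_k^i=0$ for $i>j$. Hence $\|x_k\|\leq Ps_j$ and $\langle q_k,x_k\rangle\leq-as_{j-1}=-P^2s_j^2/2$, so (3.14) holds.
- If $k\in J\setminus J_{d-1}$, then $\|x_k\|\leq Ps$ and $\langle q_k,x_k\rangle\leq-as$, so (3.14) holds as well.
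- If $k\in I\setminus J$, then $\|q_k\|<\alpha_k$ or $x_k=0$, so the constraint holds for small $s$.
- If $k\in J_0$, then $x_k\perp q_k$ and $\|x_k\|\leq Ps_0$, so $\|q_k+x_k\|\leq\alpha_k+Cs_0^2$.

The projection $\lambda$ of $q+x$ onto $D$ is therefore within $Cs^{2^d}$ of $q+x$. Since $G_I^*x=0$, it satisfies

$$
\lambda\in Q_{Cs^{2^d}},\qquad\langle b,\lambda-q\rangle=s\langle b,p^{d-1}\rangle+O(s^2).
$$

This proves (3.12). The estimates (3.11) and (3.12) cannot both hold for two different values of $d$, so $d(b)$ is independent of $q$.

*Step 3 (uniform bound).* Take $q$ in the relative interior of $Q$, and consider the subspace $V:=\{x\in K_0\mid x_k=0\ \forall k\in J\}$. For $k\in J$, the vector $q_k$ is an extreme point of its ball. Hence $Q\subset q+V$. It follows that $q\in Q(b)$ for every $b\in V^\perp$, and therefore $K_{\bar d}\subset V$.

By (3.15), each $\lambda\in Q_\varepsilon$ is within $e:=C\varepsilon^{2^{-\bar d}}$ of some $\lambda'\in q+V$. Choose $a>0$ with $\|q_k\|\leq\alpha_k-a$ whenever $\|q_k\|<\alpha_k$. Then $(a\lambda'+eq)/(a+e)$ belongs to $Q$ and is within $Ce$ of $\lambda$. ∎

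Combining these estimates gives our main result.

**Theorem 3.7** (exact order of the solution map). *Let Assumption 1.1 hold, let $G$ be arbitrary, and put $y:=S(G)$. For a direction $H\in(\mathbb R^{l\times n})^m$, let $d:=d(H_Iy)$. Then $d\leq\min(m,n-1)$, the limit*

$$
\delta=\lim_{t\searrow0}\frac{S(G+tH)-S(G)}{t^{\kappa_d}}
$$

*exists, and $\delta\neq0$ if $d\geq1$. In particular, $S$ is directionally differentiable at $G$ in the direction $H$ if and only if $d=0$. Further, with $d^*:=\max_Hd(H_Iy)$, there is a constant $C$, depending on $G$ and the data, such that*

$$
\|S(G+E)-S(G)\|\leq C\|E\|^{\kappa_{d^*}}\qquad\forall E.\tag{3.16}
$$

*Proof.* If $y=0$, then $d=0$. Otherwise $\operatorname{rank}G_I\leq n-1$, and Lemma 3.5 gives the bound on $d$. Assume $H\neq0$, and write $b:=H_Iy$, $\theta:=2^{-d}$, and $\kappa:=\kappa_d$. We use the index $t$ in place of $tH$.

*Step 1 (upper bound).* By (3.5) and (3.11),

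$$
\langle\lambda_t,b\rangle-\sigma_0(b)\leq C\rho_t^{\gamma\theta}.\tag{3.17}
$$

With $q\in Q(b)$, (3.6) now gives $\rho_t^{1+\gamma}\leq Ct\rho_t^{\gamma\theta}$. Thus $\rho_t\leq Ct^\kappa$.

*Step 2 (lower bound).* Let $d\geq1$. Put $\varepsilon:=\Lambda t^{\gamma\kappa}$, and let $\lambda\in Q_\varepsilon$ attain $\sigma_\varepsilon(b)$. If the constant $\Lambda$ is large enough, then (3.12), (3.17), and Step 1 imply

$$
\langle\lambda-\lambda_t,b\rangle\geq(c\Lambda^\theta-C)t^{\gamma\kappa\theta}\geq t^{\gamma\kappa\theta}
$$

for all small $t$. By (3.7), $t^{1+\gamma\kappa\theta}\leq Ct^{\gamma\kappa}\|z_t\|$. Since $1+\gamma\kappa\theta-\gamma\kappa=\kappa$, we conclude that $\|z_t\|\geq ct^\kappa$.

*Step 3 (existence of the limit).* Replace $A$ with $\tilde A(v):=A(y)+A'(y)(v-y)$, and denote the resulting solution for $G+tH$ by $\tilde y_t$. This changes neither $y$ nor $Q$ nor $d$, so $\|\tilde y_t-y\|\leq Ct^\kappa$ by Step 1. Testing the two variational inequalities against each other gives

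$$
c_A\|S(G+tH)-\tilde y_t\|\leq\|A(\tilde y_t)-\tilde A(\tilde y_t)\|=o(t^\kappa).
$$

It thus suffices to prove that the bounded function $t\mapsto(\tilde y_t-y)/t^\kappa$ has a limit.

By (V), its graph is described by a first-order formula built from polynomials and real powers. It is therefore definable in the real exponential field, which is o-minimal by Wilkie's theorem [18]. In an o-minimal structure, every definable real function on $(0,1)$ is monotone on some interval $(0,t_0)$; see [8, Chapter 3]. Each component consequently converges. For $d\geq1$, the limit is nonzero by Step 2.

*Step 4 (uniformity in the direction).* Since $S$ is bounded, we may assume that $E$ is small. If $y=0$, then (3.6) gives $\rho_E\leq C\|E\|$. If $y\neq0$, then $H_Iy$ runs through all of $X$, so $d^*=\bar d$. Take for $q$ in (3.6) the point of $Q$ nearest to $\lambda_E$. By (3.5) and (3.13), we get $\rho_E^{1+\gamma}\leq C\|E\|\rho_E^{\gamma2^{-d^*}}$, which proves (3.16). ∎

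For $d=0$ and $\gamma<1$, the derivative is found in two stages. The power term selects $G_I\delta$, and a variational inequality then determines the component in $W$. We write $\mathcal N_D(q)$ for the normal cone to $D$ at $q$.

**Proposition 3.8** (directional derivative). *Let $\gamma<1$, $b:=H_Iy$, $d(b)=0$, and $q\in Q(b)$. Then $\Xi:=(b+\operatorname{ran}G_I)\cap\mathcal N_D(q)$ is nonempty. The derivative $\delta$ is the unique vector such that $G_I\delta+b$ minimizes $\Phi$ on $\Xi$ and*

$$
\langle R'(y,0)(\delta,H),w\rangle+\max_{\lambda\in Q(b)}\langle\lambda,H_I(\delta+w)\rangle-\max_{\lambda\in Q(b)}\langle\lambda,H_I\delta\rangle\geq0\quad\forall w\in W.\tag{3.18}
$$

*Proof.* We have $r_t/t\to\xi:=G_I\delta+b$. Along a sequence $t\searrow0$, the multipliers $\lambda_t$ converge to some $\lambda_*\in Q$, and (3.2) gives $\xi\in\mathcal N_D(\lambda_*)$. From

$$
0\geq\langle q-\lambda_*,\xi\rangle=\langle q-\lambda_*,b\rangle\geq0,
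$$

we obtain $\lambda_*\in Q(b)$ and $\xi\in\Xi$.

Let $\xi'=G_I\delta'+b\in\Xi$. Testing (3.8) with $\delta'-z_t/t$ yields

$$
\langle\lambda_t-q+\eta_t,\xi'-r_t/t\rangle=O(t).
$$

Here $\langle\lambda_t-q,\xi'-r_t/t\rangle\leq0$, by (3.2) and the definition of $\Xi$. Dividing by $t^\gamma$ and using $\eta_t/t^\gamma\to\nabla\Phi(\xi)$, we find $\langle\nabla\Phi(\xi),\xi'-\xi\rangle\geq0$. Hence $\xi$ is the unique minimizer of the strictly convex function $\Phi$ on $\Xi$.

For $q'\in Q(b)$, (3.3) reads $t\langle q'-\lambda_*,H_Iz_t\rangle\leq0$. Thus $\lambda_*$ maximizes $\langle\cdot,H_I\delta\rangle$ on $Q(b)$, and (3.4) implies (3.18). Two vectors with the stated properties differ by some $w\in W$. Adding their inequalities gives $\langle Mw,w\rangle\leq0$, so they coincide. ∎

## 4. Consequences for the use of gradients in (P).

In [6], the power term makes strict complementarity unnecessary, and no rank condition is needed. When the matrices vary, the first of these features survives and the second is lost.

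**Theorem 4.1** (differentiability criterion). *Suppose that all $\alpha_k$ are positive.*

1. *If $H_Iy\notin\operatorname{ran}G_I$, then $t\mapsto S(G+tH)$ is not differentiable at $t=0$.*
2. *If $\gamma<1$ and $y\neq0$, the following are equivalent: $S$ is Gâteaux differentiable at $G$; $G_I$ is surjective; $S$ is $C^1$ near $G$.*

*Proof.* For part 1, assume that the derivative $\delta$ exists. Then $r_t/t\to\xi:=G_I\delta+H_Iy\neq0$. Let $\lambda^\pm\in Q$ be accumulation points of $\lambda_t$ as $t\to0^\pm$. By (3.2), $\langle\lambda^\pm,\xi\rangle=\pm\sum_{k\in I}\alpha_k\|\xi_k\|$. Therefore

$$
\langle\lambda^+-\lambda^-,H_Iy\rangle=\langle\lambda^+-\lambda^-,\xi\rangle>0.
$$

But (3.4) with $w=y$ shows that the left-hand side is zero. This proves part 1.

If $y\neq0$, then $H_Iy$ is arbitrary in $X$, so Gâteaux differentiability implies surjectivity. Conversely, let $G_I$ be surjective and $\gamma<1$. The inclusion $p\in\partial\phi_k(x)$ is equivalent to

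$$
x=\pi_k(p):=\left(\frac{\max(0,\|p\|-\alpha_k)}{(1+\gamma)\beta_k}\right)^{1/\gamma}\frac p{\|p\|},\qquad\pi_k(0):=0.
$$

The map $\pi_k$ is $C^1$, and its derivative vanishes for $\|p\|\leq\alpha_k$. Consider the system

$$
R(v,E)+(G_I+E_I)^*p=0,\qquad(G_k+E_k)v-\pi_k(p_k)=0\quad(k\in I).
$$

At $(v,p,E)=(y,q,0)$ with $q\in Q$, its derivative in $(v,p)$ is $(v',p')\mapsto(Mv'+G_I^*p',G_Iv')$. An element of the kernel satisfies $\langle Mv',v'\rangle=0$, so $v'=0$, and then $p'=0$ by surjectivity. The implicit function theorem gives a $C^1$-branch of solutions, whose first component is $S(G+E)$. ∎

The bound (3.16) has an exponent larger than $1/(1+\gamma)$ at every point. Its constant, however, need not be locally bounded.

**Theorem 4.2** (sharp local Hölder exponent). *Suppose that $y\neq0$, $\dim W\geq2$, and $Q$ is not a singleton. Then there are $c>0$ and tuples $G^i\neq\tilde G^i$, both converging to $G$, with*

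$$
\|S(G^i)-S(\tilde G^i)\|\geq c\|G^i-\tilde G^i\|^{1/2}.
$$

*Proof.* Choose distinct $q^+,q^-\in Q$, put $\mu:=q^+-q^-$, and let $w\in W$ be a unit vector orthogonal to $y$. For $s>0$ and $a\in\mathbb R$, define $E=E(s,a)$ by

$$
E_Iv:=\langle sw+ay,v\rangle\mu,\qquad E_k:=0\quad(k\notin I).
$$

Write $y(s,a):=S(G+E)$ and $\tau(s,a):=\langle sw+ay,y(s,a)\rangle$. Then $r_E=G_Iy(s,a)+\tau(s,a)\mu$.

By continuity of $S$, we have $\tau(s,\pm s)=s(\pm\|y\|^2+o(1))$. For small $s$, there is thus an $a_s\in(-s,s)$ with $\tau(s,a_s)=0$. Set $y_s^\pm:=y(s,a_s\pm s^2)$. The corresponding perturbations differ from $E(s,a_s)$ by $s^2\|y\|\|\mu\|$ in norm. If the theorem were false, we would therefore have

$$
y_s^\pm-y(s,a_s)=o(s).\tag{4.1}
$$

This would imply $\tau(s,a_s\pm s^2)=\pm s^2\|y\|^2+o(s^2)$.

Pass to a sequence $s\searrow0$ along which the associated multipliers $\lambda_s^\pm$ converge to $\lambda^\pm\in Q$. By (3.3),

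$$
\tau(s,a_s\pm s^2)\,\langle q^\pm-\lambda^\pm,\mu\rangle\leq0
$$

for small $s$. Consequently, $\langle\lambda^+-\lambda^-,\mu\rangle\geq\|\mu\|^2$.

On the other hand, testing (3.1) with $w$ gives

$$
\langle R(y_s^\pm,0),w\rangle+s\langle\lambda_s^\pm+\eta_s^\pm,\mu\rangle=0.
$$

Subtract the two equations and divide by $s$. By (4.1) and $\eta_s^\pm\to0$, we obtain $\langle\lambda^+-\lambda^-,\mu\rangle=0$, a contradiction. ∎

To see how common these situations are, we let the load vary.

**Proposition 4.3** (typical loads). *Fix $G$ and suppose that all $\alpha_k$ are positive. Call $u$ regular if $Q$ meets the interior of $D$.*

1. *Almost every $u$ is regular. For regular $u$, we have $d^*=0$, and $Q$ is a singleton if and only if $G_I$ is surjective.*
2. *Given $v^0\in\mathbb R^n$ and a neighborhood of $v^0$, there is a nonempty open set of regular loads for which $y$ lies in this neighborhood and $I=\{k\mid G_kv^0=0\}$.*

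*Proof.* Fix an index set $I$, and let $W':=\{v\in W\mid G_kv\neq0\ \forall k\notin I\}$, which is open in $W=\ker G_I$. Define the $C^1$-map

$$
\Psi:W'\times W^\perp\to\mathbb R^n,\qquad\Psi(v,\zeta):=A(v)+\sum_{k\notin I}G_k^*\nabla\phi_k(G_kv)+\zeta.
$$

A vector $v\in W'$ solves (V) precisely when $u=\Psi(v,\zeta)$ for some $\zeta\in G_I^*D$. This load is regular precisely when $\zeta$ lies in $G_I^*(\operatorname{int}D)$, which is the interior of the convex set $G_I^*D$ in $W^\perp$.

The boundary of a convex set has measure zero, and $\Psi$ maps null sets to null sets. Since there are finitely many index sets, almost every load is regular. For such a load, Lemma 3.5 gives $d^*=0$, and $Q$ has the dimension of $\ker G_I^*$. This proves part 1.

The derivative $(v',\zeta')\mapsto Mv'+\zeta'$ of $\Psi$ is injective, as one sees by testing with $v'$. Part 2 follows from the inverse function theorem at $(v^0,0)$. ∎

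## 5. Sharpness and examples in total variation denoising.

The examples for high degree are modeled on the chains of inequalities $x_{i+1}^2\leq x_i$ familiar from the theory of error bounds. Such a chain turns out to be hidden in a single row of pixels.

**Theorem 5.1** (every exponent occurs). *Consider the model of subsection 2.1 with $N_2\geq2$ and any $\gamma,\beta$ allowed by Assumption 1.1. For $1\leq d<N_1$, define*

$$
q_{i,1}:=\tfrac1{\sqrt2}(1,1)\quad(i\leq d),\qquad q_{ij}:=0\quad\text{otherwise},\qquad u:=\mathbf 1+G^*q.
$$

*Let $G(t)$ arise from $G$ by replacing the single difference $v_{d+1,1}-v_{d,1}$ with $(1+t)v_{d+1,1}-v_{d,1}$. Then, for some $\delta\neq0$,*

$$
S(G(t))=\mathbf 1+t^{\kappa_d}\delta+o(t^{\kappa_d})\qquad\text{as }t\searrow0.
$$

*Proof.* Since $G\mathbf 1=0$ and $\|q_k\|\leq1$, we have $y=\mathbf 1$ and $q\in Q$. Every pixel belongs to $I$, and $J=\{(i,1)\mid i\leq d\}$.

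For $x\in\ker G^*$, let $h_i$ be the first component of $x_{i,1}$, and put $h_0:=0$. The equation $G^*x=0$ at the pixels of $J$ gives

$$
x_{i,1}=(h_i,\ h_{i-1}-h_i),\qquad\sqrt2\,\langle q_{i,1},x_{i,1}\rangle=h_{i-1},\qquad i=1,\dots,d.
$$

Every vector $(h_1,\dots,h_d)$ occurs, namely for $x=\sum_{i\le d}h_i\mu^i$ with the circulations (2.2). Thus

$$
K_0=\{x\in\ker G^*\mid h_1,\dots,h_{d-1}\leq0\}.
$$

Induction shows that, for $1\leq j\leq d$,

$$
J_{j-1}=\{(1,1),\dots,(j,1)\},\qquad K_j=\{x\in K_0\mid h_1=\dots=h_j=0\}.
$$

Write $G(t)=G+tH$ and $b:=H\mathbf 1$. Then $\langle b,x\rangle=h_d$. By (3.15) with $\varepsilon=0$, we have $Q-q\subset K_d$. Hence $\langle b,\cdot\rangle$ is constant on $Q$, and $q\in Q(b)$. Since $h_d$ vanishes on $K_d$ but takes all real values on $K_{d-1}$, the degree of $b$ is $d$. Theorem 3.7 completes the proof. ∎

The same mechanism gives the exact worst case for fixed dimensions.

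**Corollary 5.2** (optimal pointwise exponent). *Fix $\gamma\in(0,1]$, $m\geq1$, and $l,n\geq2$. The largest $\kappa$ such that $S(G+E)-S(G)=O(\|E\|^\kappa)$ in every instance of Assumption 1.1 is*

$$
\frac1{1+\gamma\big(1-2^{-\min(m,n-1)}\big)}.
$$

*The largest exponent valid in all dimensions is $1/(1+\gamma)$.*

*Proof.* By Theorem 3.7, it suffices to realize the degree $d:=\min(m,n-1)$. First let $l=2$. Take $A=\mathrm{Id}$, $\alpha_k=1$, any admissible $\beta$, and

$$
G_kv:=(v_k,-v_{k+1})\quad(k<d),\qquad G_dv:=(v_d,0),\qquad G_k:=0\quad(k>d).
$$

Put $q_k:=(1,0)$ for $k\leq d$, $q_k:=0$ otherwise, and $u:=e_n+G^*q$. Then $y=e_n$, $Gy=0$, and $q\in Q$.

The equation $G^*x=0$ says exactly that $x_k=(h_{k-1},h_k)$ for $k\leq d$, with $h_0=0$ and arbitrary $h_1,\dots,h_d$. So $\langle q_k,x_k\rangle=h_{k-1}$, and the recursion is that of Theorem 5.1. The direction whose only nonzero block is $H_dv:=(0,v_n)$ satisfies $\langle Hy,x\rangle=h_d$ and thus has degree $d$. For $l>2$, append zero rows to $G_k$ and $H_k$, which leaves $S(G+tH)$ unchanged. ∎

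For fixed $G$ and positive $\alpha$, Proposition 4.3 confines the fractional pointwise orders to a null set of loads. Kinks and the local exponent $1/2$, in contrast, can persist under perturbations of the data.

**Theorem 5.3** (failure for an open set of images). *Consider the model of subsection 2.1 with $N_1\geq3$, $N_2\geq2$, and any admissible $\gamma,\beta$. Widen the horizontal stencil in the direction*

$$
H_{ij}v:=(v_{i+2,j}-v_{i+1,j},\ 0)\quad(i\leq N_1-2),\qquad H_{ij}:=0\quad\text{otherwise}.
$$

*There is a nonempty open set of images $u$ for which both of the following hold:*

1. *the map $t\mapsto S(G+tH)$ is not differentiable at $t=0$;*
2. *on no neighborhood of $G$ is $S$ Hölder continuous with an exponent larger than $1/2$.*

*Proof.* Apply Proposition 4.3, part 2, with $v^0$ the indicator function of the pixel $(3,2)$ and a small neighborhood. The pixels $(1,1)$, $(2,1)$, and $(1,2)$ belong to $I$, so the circulation $\mu^1$ lies in $\ker G_I^*$. Moreover,

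$$
\langle\mu^1,H_Iy\rangle=(y_{3,1}-y_{2,1})-(y_{3,2}-y_{2,2})
$$

is close to $-1$. Hence $H_Iy\notin\operatorname{ran}G_I$, and Theorem 4.1 gives the first claim.

The space $W$ contains the linearly independent vectors $\mathbf 1$ and $y$. Since $u$ is regular and $G_I$ is not surjective, $Q$ is not a singleton. Theorem 4.2 gives the second claim. ∎

We close with three comments on the scope of these results.

**Remark 5.4.**

1. A different smooth addition to the norms cannot repair Theorem 5.3. Replace $\beta_k\|\cdot\|^{1+\gamma}$ with any convex $C^1$-function $\psi_k$ that is $C^2$ away from the origin and satisfies $\nabla\psi_k(0)=0$. Proposition 3.1, the system (3.1)–(3.2), and Lemma 3.2 remain valid, because $R$ is still $C^1$ and $\eta_E\to0$. The proofs of Theorem 4.1 (part 1), Theorem 4.2, and Proposition 4.3 (part 2) use nothing more. Theorem 5.3 therefore holds for each such choice.
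2. For $l=1$, which includes anisotropic total variation, Lemma 3.5 gives $d^*=0$. The map $S$ is then directionally differentiable everywhere and satisfies a Lipschitz estimate at each fixed point. By Theorem 4.2, it may still fail to be locally Lipschitz.
3. We have not treated exponents $\gamma$ that depend on $k$, or the case where $\gamma<1$ and only some of the $\beta_k$ vanish. The residual in (3.5) then has several scales, and we make no claim about which orders occur.
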